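# How Many Markets Can Be Pooled? Transfer for Joint Assortment-Pricing under Unknown Source Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller enters a target market for $T$ periods with sales logs from $H$ source markets, each covering $n$ customers. Demand is multinomial logit with $d$ features, and an unknown set of $s$ coefficients is market-specific. Each source had its own manager, who may have known local tastes and reacted to local sales. For fixed $s$, assortment size $K$ and catalog size, we show that the minimax regret is

$$
\tilde\Theta\left(\sqrt T+T\sqrt{\frac{d}{T+n\min\{H,\;d\,n^{r+1}\}}}\right),
\qquad r=\min\Big\{j:\binom{s+j}{j}>K\Big\}.
$$

Pooling therefore saturates at $dn^{r+1}$ markets, and wider assortments raise the exponent.

Transfer turns out to be easier than estimation. When $s>K$, no estimator of the shared coefficients has error $o(1/n)$, however many markets are observed. Yet one can produce a list of polynomially many candidates, one of which has error $\tilde O(n^{-3/2})$, and the target can exploit this list at regret $\tilde O(\sqrt T)$ beyond that error.

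## 1 Introduction

Retailers and platforms often reach a new market with data that are broad but shallow: many stores, regions or pilots, each with a short history. Chen, Chen and Zhang (2026) introduced a model for reusing cross-market data in joint assortment-pricing. All markets share a multinomial logit (MNL) demand model outside one small set of coefficients, and every source follows its own policy. The shared part of their regret bound decays like $(1+H)^{-1/2}$, which suggests that additional markets always help.

Two features of the model work against this conclusion. Every source brings its own unknown coefficients. Its manager also chooses offers after seeing earlier sales, so errors in estimating those coefficients are correlated with later offers. The resulting bias need not average out over markets. We ask:

> *How many source markets can usefully be pooled when the seller does not know how they were managed?*

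### Saturation of Transfer in Joint Assortment-Pricing

We allow each manager to use local preferences and past sales in any way, provided the offers retain some variation on average. The answer depends on the integer

$$
r=\min\Big\{j\ge1:\binom{s+j}{j}>K\Big\}.\tag{1}
$$

This is the smallest degree at which polynomials in $s$ variables can interpolate arbitrary values at $K+1$ generic points. Up to about $dn^{r+1}$ markets, each source customer is worth as much as a target customer. Further markets add nothing in the worst case.

### A List-Based Transfer and Decision Framework

Our policy follows one principle:

> *The sources should narrow the shared coefficients down to a short list, and the target should choose from it.*

A contrast among the $K+1$ options shown to one customer cancels local preferences up to a bias of order $n^{-r/2}$. We weight these contrasts sequentially so that a whole log carries the bias of only polylogarithmically many customers and the signal of $n$ customers. The weights are vectors. The resulting test cannot separate two given candidates, but it rejects at least one member of any sufficiently high-dimensional group. This is enough to make the list short.

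### Contributions

**First**, we construct a list of $n^{O(1)}$ vectors, one of which is within $\tilde O(\sqrt{d/(nH)}+n^{-1-r/2})$ of the shared coefficients (Theorem 1).

**Second**, we show that a single estimate cannot match the list. For $s>K$, its error floor is $1/n$ up to logarithms (Theorem 2). In particular, the classical first-order incidental parameter bias cannot be removed under unrestricted feedback.

**Third**, we turn the list into a policy with the regret stated in the abstract (Theorem 3). The policy knows neither the heterogeneous coordinates nor the source policies.

**Fourth**, we prove a matching lower bound for every $s$ and $K$. The pooled rate fails beyond the same number of markets even if the sources keep randomizing prices and shared features throughout (Theorem 4).

### 1.1 Related Work and Our Distinction

**Transfer across markets.** Chen, Chen and Zhang (2026) state a bound of order $d\sqrt{T/(1+H)}+s\sqrt T$ for sources that run alongside the target. Their analysis treats offered source covariates as i.i.d. It also takes the pooled logit fit to be correct on the shared coordinates, which can fail even without feedback. For example, pooling two binary logits with intercepts $\pm a\ne0$ and slope $b>0$ on a random sign gives a slope strictly below $b$. We adopt their demand model and shift structure but use none of their results.

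Xu and Bastani (2021) and Zhang, Chen and Yan (2025) exploit sparse differences in bandits and pricing. Zhang, Zhu and Xie (2025) use biased offline data with a fixed design. Bekci, Jasin and Uichanco (2026) pool MNL data across stores. Prevost et al. (2026) give instance-dependent bounds for bandit transfer from an unknown adaptive policy.

**Incidental parameters.** Fitting one nuisance parameter per unit typically biases the common parameter by order $1/n$ (Neyman and Scott, 1948). This bias can be reduced for stationary, weakly dependent data (Hahn and Kuersteiner, 2011). Bonhomme, Jochmans and Weidner (2024) combine higher-order orthogonality with sample splitting to allow $H=o(n^q)$ for any fixed $q$. Under unrestricted feedback, identification can fail at fixed $n$ (Chamberlain, 2022; Bonhomme, Dano and Graham, 2023). Bonhomme, Dano and Graham (2025) characterize the exact moment conditions that survive feedback.

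**Borrowed techniques.** Our contrasts are projected scores in the spirit of Waterman and Lindsay (1996). Sequential debiasing weights come from Deshpande et al. (2018), and determinant-based epochs from Abbasi-Yadkori, Pál and Szepesvári (2011). Scalar online balancing has a square-root barrier (Spencer, 1977), and vector relaxations are known to be easier (Nikolov, 2013; Chewi et al., 2022). Resolving a list with trusted data follows Charikar, Steinhardt and Valiant (2017). Elimination under misspecification follows Lattimore, Szepesvári and Weisz (2020). The lower bounds use posterior splitting (Kamenica and Gentzkow, 2011) and an analogue of uninformative prices (Harrison, Keskin and Zeevi, 2012).

**Our Distinction.** The feedback literature above concerns identification and efficiency at fixed $n$. We determine the rate at which the obstruction disappears as $n$ grows, and its cost in regret. To our knowledge, both the saturation exponent and the gap between lists and point estimates are new.

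**Organization.** Section 2 gives the model, Section 3 the algorithm and Section 4 the results. Section 5 contains the proofs, and Section 6 concludes.

## 2 Multi-Market Joint Assortment-Pricing Problem

### 2.1 Choice Model and Revenue Structure

A product with features $x\in\mathcal X\subseteq[-1,1]^d$ and price $p\in[0,\bar P]$ has the augmented vector $\tilde x=(x,-px)\in\mathbb R^{2d}$. The outside option has $\tilde x_0=0$. Under $\nu=(\theta,\gamma)$, an offer $(S,p)$ produces choice probabilities and revenue

$$
q(i\mid\nu)=\frac{e^{\langle\tilde x_i,\nu\rangle}}{\sum_{j\in S\cup\{0\}}e^{\langle\tilde x_j,\nu\rangle}},
\qquad R_\nu(S,p)=\sum_{i\in S}p_i\,q(i\mid\nu).\tag{2}
$$

### 2.2 Learning Objective and Regret

In each of $T$ periods, the seller sees the features of $N$ products, offers at most $K$ of them at chosen prices, and observes one choice under $\nu^{(0)}$. Contexts are i.i.d. over periods, have an unknown law, and are independent of the source data. Regret is

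$$
\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{|S|\le K,\,p}R_{\nu^{(0)}}(S,p)-R_{\nu^{(0)}}(S_t,p_t)\Big],
$$

where each summand uses that period's context.

### 2.3 Cross-Market Heterogeneity and Source Policies

**Assumption 1 (Common shift support).** There is an unknown set $\mathcal S_*\subset[2d]$ of known size $s\ge1$ outside which $\nu^{(0)},\dots,\nu^{(H)}$ agree.

Split the coordinates accordingly as $\nu^{(h)}=(\alpha_h,\beta)$ and $\tilde x=(z,w)$, with $\alpha_h,z\in\mathbb R^s$.

The seller starts with $H$ independent logs of $n$ records each. Record $t$ contains the features and prices of the $K$ offered products and the choice $Y_t$. The source coefficients $\alpha_h$ may be fixed or random. An offer may depend on $\nu^{(h)}$, earlier records and private randomness. Given these and the offer, $Y_t$ follows (2). We write $q_t(\cdot\mid\nu)$ for (2) at offer $t$, and omit $h$ when discussing one log.

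## 3 Algorithmic Framework: List Transfer

The algorithm uses the parameter set $\Theta$ and the constants $U,C_0,\sigma$ from Assumptions 2 and 3 below. Constants $c,C$ depend only on these three numbers and on $s,K,N,\bar P$. Put

$$
L=C_*\log(2nHdT),
$$

where the large constant $C_*$ is fixed last. The notation $\tilde O,\tilde\Omega$ hides constant powers of $L$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

A *grid vector* has coordinates in $e^{-L}\mathbb Z$. *Least squares* minimizes $\sum_t|e_{Y_t}-q_t(\cdot\mid\nu)|^2$, where $e_i$ is a coordinate vector. Ties are broken by a fixed measurable rule. Sections 3.1 and 3.2 take $\mathcal S_*$ as given.

### 3.1 Pilot Estimation

Fit $(b,\alpha_1,\dots,\alpha_H)$ to all logs by least squares. Each $(\alpha_h,b)$ ranges over grid vectors within $\sqrt{2d}\,e^{-L}$ of $\Theta$. Call the fitted shared part $\bar b$.

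If $H\le d$ or $n<L^{14}$, return the list $\{\bar b\}$. Otherwise let $\mathcal C$ contain the grid vectors within $\rho_0=L/\sqrt n$ of $\bar b$.

### 3.2 Screening with Balanced Contrasts

Define

$$
m=s^r+s^{r+1},\qquad k=\big\lceil(K+1)(mKC_0+2)/\sigma^2\big\rceil .
$$

A *frame* is a tuple $(b_0,\dots,b_k)$ of grid vectors, called its vertices, with linearly independent differences $b_j-b_0$, $j\ge1$. Let the columns of $B$ be an orthonormal basis of their span. For each frame, process each log in time order.

**Epochs.** Let $V_t=I+\sum_{t'\le t}\sum_i z_{it'}z_{it'}^\top$. An epoch that starts after record $t_0$ uses $V=V_{t_0}$ and ends with the first $t$ such that $\det V_t>2\det V$.

At its start, fit $\hat\alpha$ to the first $t_0$ records by least squares over grid vectors of norm at most 2, with the shared part fixed at $b_0$. Skip customer $t$ in the steps below if $\max_i|V^{-1/2}z_{it}|>L/\sqrt n$.

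**Contrasts.** For a retained customer, choose a unit vector $\psi_t\in\mathbb R^{K+1}$, depending only on $z_{1t},\dots,z_{Kt}$, such that

$$
\sum_{i=0}^K\psi_t(i)P(z_{it})=0\quad\text{for every polynomial $P$ of degree below }r.\tag{3}
$$

It exists because these polynomials form a space of dimension at most $K$, by (1). Set

$$
\zeta_{it}=\frac{\sqrt n}{2L}V^{-1/2}\Big(z_{it}-\sum_jq_t(j\mid\hat\alpha,b_0)z_{jt}\Big),
$$

$$
\phi_t=\frac{1}{\sqrt{2(K+1)}}\sum_{i=0}^K\psi_t(i)\big(\zeta_{it}^{\otimes r},\zeta_{it}^{\otimes(r+1)}\big)\in\mathbb R^m,
\qquad v_t=B^\top\sum_{i=1}^K\psi_t(i)w_{it}\in\mathbb R^k .
$$

Then $|\zeta_{it}|\le1$ and $|\phi_t|\le1$. The vector $\phi_t$ describes the remaining bias, and $v_t$ describes the signal.

**Balancing.** Keep a $k\times m$ matrix $M$, reset to zero at each epoch. Let $\Pi_t$ project onto the orthogonal complement of its current column space. Set

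$$
a_t=\Pi_tv_t-L^{-6}M\phi_t,\qquad\text{then}\qquad M\leftarrow M+a_t\phi_t^\top.\tag{4}
$$

**Scores.** For each vertex $b$, define

$$
\Psi_h(b)=\operatorname{clip}\Bigg[\sum_{t\text{ retained}}a_t\,\frac{\psi_t(Y_t)}{q_t(Y_t\mid\hat\alpha,b)}\Bigg],
\qquad\bar\Psi(b)=\frac1H\sum_h\Psi_h(b),\tag{5}
$$

where clip projects onto the ball of radius $L^6\sqrt n$. Put

$$
\Gamma=L^{4r+10}\big(n^{-r/2}+\sqrt{nd/H}\big),\qquad\epsilon_*=L\Gamma/n.
$$

Discard $b\in\mathcal C$ if $|\bar\Psi(b)|>\Gamma$ for some frame in $\mathcal C$ having $b$ as a vertex. Return a smallest $\epsilon_*$-cover of the survivors.

### 3.3 Decision Rule in the Target Market

Run the preceding steps for every support of size $s$, dropping lists that exceed the size bound in Theorem 1. Complete each listed vector with every grid vector $\alpha$ of norm at most 2, and move the result to a nearest point of $\Theta$. This gives a finite class $\mathcal N$, to which we add one arbitrary point of $\Theta$. If $n\min\{H,dn^{r+1}\}\le T$, instead let $\mathcal N$ be a smallest $T^{-1}$-net of $\Theta$.

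Put $\Lambda=\log(2T|\mathcal N|)$. For a context $X$, let $\mathcal A_1(X)$ contain all offers with prices on a grid of mesh $1/T$. Phase $\ell$ lasts $T_\ell=\lceil2^\ell\sqrt{T\Lambda}\rceil$ periods, or until the horizon ends.

1. In each period, draw a product uniformly. Among offers in $\mathcal A_\ell(X)$ containing it, play one with its lowest or highest price, each with probability $1/2$. If there is none, play any offer in $\mathcal A_\ell(X)$.
2. Fit $\hat\nu_\ell\in\mathcal N$ to the phase's data by least squares.
3. Let $\mathcal A_{\ell+1}(X)$ contain the offers in $\mathcal A_\ell(X)$ whose revenue under $\hat\nu_\ell$ is within $2^{-\ell}$ of the largest in that set.

## 4 Theoretical Results and Insights

**Assumption 2 (Boundedness).** All $\nu^{(h)}$ lie in a known compact subset $\Theta$ of the unit ball. For $\nu\in\Theta$ and every feasible $\tilde x$, we have $|\langle\tilde x,\nu\rangle|\le U$. Each target feature vector satisfies $\mathbb E xx^\top\preceq C_0I$.

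Within a log, let $\mathcal G_t$ be generated by $\alpha_h$, the first $t-1$ records and $z_{1t},\dots,z_{Kt}$. Let $\lambda_t(u)$ be the smallest eigenvalue of the covariance matrix of $(\langle u,w_{it}\rangle)_{i=1}^K$ given $\mathcal G_t$.

**Assumption 3 (Variation on average).** For every log and unit vector $u$,

$$
\mathbb E\big[e^{\langle u,w_{it}\rangle^2/C_0}\mid\mathcal G_t\big]\le2\quad\text{for all }i,t,
\qquad\sum_{t=1}^n\mathbb E\lambda_t(u)\ge\sigma^2n.
$$

This permits, for example, managers who experiment for a substantial part of the log and then commit. It places no condition on the sequence $z_{it}$. A coordinate with no variation of its own, such as an intercept, must be counted in $\mathcal S_*$.

For lower bounds, the *standard class* consists of all instances satisfying Assumptions 1–3 with $\mathcal X=[-1,1]^d$ and $\Theta$ the unit $\ell_1$ ball. Here $d\ge2s+2$, the constants $U,C_0$ are sufficiently large, and $\sigma$ is a sufficiently small constant. All our hard instances have price sensitivity at least $1/4$.

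### 4.1 Statistical Error of Lists and Point Estimates

**Theorem 1 (List estimation).** Suppose Assumptions 1–3 hold and $H\ge L$. With probability at least $1-1/T$, the list computed for $\mathcal S_*$ has at most $n^C$ elements, and one of them satisfies

$$
|b-\beta|=\tilde O\Big(\sqrt{\frac d{nH}}+n^{-1-r/2}\Big).
$$

**Theorem 2 (Point estimation).**

(a) Under the same conditions and given $\mathcal S_*$, there is an estimator with error $\tilde O(\sqrt{d/(nH)}+n^{-(r+1)/2})$ with probability at least $1-1/T$.

(b) Let $s>K$, so that $r=1$. For all $n$ and $H$, the standard class contains two instances with the same $\mathcal S_*$, identically distributed logs, and $|\beta-\beta'|\ge c/n$.

### 4.2 Regret Upper Bound

Define

$$
\mathcal R=\sqrt T+T\sqrt{\frac d{T+n\min\{H,dn^{r+1}\}}}.
$$

**Theorem 3 (Regret upper bound).** Under Assumptions 1–3 and $H\ge L$, the policy of Section 3 has regret $\tilde O(\mathcal R)$.

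### 4.3 Regret Lower Bound

**Theorem 4 (Minimax lower bound).** Let $N>K$ and $T\ge d^2$.

(a) Every policy has regret $\tilde\Omega(\mathcal R)$ on some instance in the standard class.

(b) Suppose $\Upsilon=H/(dn^{r+1})\ge1$. Require the sources to draw all prices and all features other than $z$ afresh for every customer, with conditional density in $[1/4,4]$ relative to the product law $\mu$ of Section 5.3. Every policy still has worst-case regret

$$
\tilde\Omega\Big(\min\Big\{\sqrt{dT},\ \Upsilon^{1/6}\,T\sqrt{\frac d{nH}}\Big\}\Big).
$$

### 4.4 Structural Implications

**Breadth replaces depth only up to a point.** If $n^{r+2}\le T/d$, no polynomial number of sources improves on the target-only rate $\sqrt{dT}$ by more than logarithmic factors. If $n^{r+2}\ge T$, saturation has no effect on the regret rate. This includes logs as long as the target horizon.

**Assortment size changes the exponent.** Pooling saturates at $dn^2$ markets when $K\le s$, and at $dn^{K+1}$ when $s=1$. Comparisons within one offer are valuable because the manager cannot react between them.

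**Remaining uncertainty can be passed to the target.** For $s>K$, the logs can leave an ambiguity of size $1/n$. With enough markets, however, the candidates that remain have only logarithmic metric entropy at scale $\tilde O(n^{-3/2})$. The target resolves them cheaply.

## 5 Proof of Main Results

### 5.1 Important Lemmas

Since $\langle\tilde x_i,\nu\rangle=\log(q(i\mid\nu)/q(0\mid\nu))$, whenever both utility vectors are bounded by a constant,

$$
|q(\cdot\mid\nu)-q(\cdot\mid\nu')|\asymp\max_i|\langle\tilde x_i,\nu-\nu'\rangle|.\tag{6}
$$

**Lemma 1 (Sequential least squares).** Let $\mathcal N$ be finite, and let $q_t$ be the true choice law. Let $(\mathcal H_t)$ be a filtration such that $\mathcal H_t$ contains the earlier records and only information available before $Y_t$. Put

$$
D(\nu)=\sum_t\mathbb E\big[|q_t(\cdot\mid\nu)-q_t|^2\mid\mathcal H_t\big].
$$

With probability at least $1-\delta$, simultaneously for all sample sizes, the least squares fit satisfies

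$$
D(\hat\nu)\le3\min_{\nu\in\mathcal N}D(\nu)+64\log(2|\mathcal N|/\delta).
$$

*Proof.* Let $D_t$ be a summand of $D(\nu)$. The excess loss $\ell_t$ of $\nu$ over the truth has $|\ell_t|\le2$, conditional mean $D_t$, and conditional second moment at most $8D_t$. Hence both processes

$$
\exp\Big\{\pm\tfrac1{16}\sum(\ell_t-D_t)-\tfrac1{32}\sum D_t\Big\}
$$

are supermartingales. The maximal inequality and a union bound give $|\sum\ell_t-D(\nu)|\le D(\nu)/2+16\log(2|\mathcal N|/\delta)$ for all $\nu$ and all times. Compare $\hat\nu$ with any $\nu$. ∎

**Lemma 2 (Bounded imbalance).** As long as every $|v_t|\le L$, rule (4) keeps $\|M\|\le L^4$. Consequently $|a_t|\le2L$ and $\langle a_t,v_t\rangle\ge|\Pi_tv_t|^2-1/L$.

*Proof.* Put $G=I-L^{-6}\phi_t\phi_t^\top$, so $0\preceq G\preceq I$. The updated matrix is $M_+=MG+\Pi_tv_t\phi_t^\top$. Since $M^\top\Pi_t=0$, induction gives

$$
M_+^\top M_+=GM^\top MG+|\Pi_tv_t|^2\phi_t\phi_t^\top\preceq L^8G+L^2\phi_t\phi_t^\top=L^8I.
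$$

The other claims follow from $|L^{-6}M\phi_t|\le L^{-2}$. ∎

Let $b^\circ$ be a grid vector nearest to $\beta$.

**Lemma 3 (Bias and signal).** Let $n\ge L^{14}$, and fix a frame whose vertices lie within $2\rho_0$ of $\beta$. For each log:

(i) If $b^\circ$ is a vertex, then $|\mathbb E\Psi_h(b^\circ)|\le CL^{4r+9}n^{-r/2}$.

(ii) There is a $k\times k$ matrix $J_h$ with $\operatorname{tr}J_h\ge n$ such that, for every $j$,

$$
\big|\mathbb E\Psi_h(b_0)-\mathbb E\Psi_h(b_j)-J_hB^\top(b_j-b_0)\big|\le CL^6\sqrt n\,|b_j-b_0|+2n^{-r/2}.
$$

*Proof.* **Step 1: epochs and skipped customers.** We have $\log\det V_n\le CL$, so there are at most $CL$ epochs. Within an epoch, $V\preceq V_{t-1}\preceq2V$. A skipped customer therefore multiplies the determinant by at least $1+L^2/(2n)$. At most $Cn/L$ customers are skipped.

**Step 2: regular customers.** Call customer $t$ *regular* if

$$
\max_i|B^\top w_{it}|\le\frac L{\sqrt K},\qquad
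\max_i|\langle b_0-\beta,w_{it}\rangle|\le\frac{2L^2}{\sqrt n},\qquad
|V^{1/2}(\hat\alpha-\alpha_h)|\le L^3.
$$

These conditions are determined before $Y_t$, and the first gives $|v_t|\le L$.

By Assumption 3, the first two hold for all customers except with probability $Cne^{-cL^2}$. Apply Lemma 1 with $\delta=e^{-L^2}$, conditioning on the entire offer, and compare with the grid vector nearest to $\alpha_h$. When the second condition holds throughout, this gives $D\le CL^4$. By (6), $|V^{1/2}(\hat\alpha-\alpha_h)|^2\le CL^4$, so the third holds too.

Thus all customers are regular except with probability $Cne^{-cL^2}$. For large $C_*$, this is smaller than any prescribed power of $1/(nL)$. Write $\sum^*$ for the sum over retained customers preceding the first irregular one. Lemma 2 gives

$$
\sum\nolimits^*|a_t|^2\le4nL^2,\qquad\sum\nolimits^*|a_t|\le2nL.\tag{7}
$$

**Step 3: conditional means.** Given everything before $Y_t$, the fraction in (5) has mean

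$$
f_t(b)=\sum_i\psi_t(i)\frac{q_t(i\mid\alpha_h,\beta)}{q_t(i\mid\hat\alpha,b)}.
$$

Put $\xi=(2L/\sqrt n)V^{1/2}(\alpha_h-\hat\alpha)$, which is constant within an epoch, and $\eta=L^4/\sqrt n$. For the customers in $\sum^*$, we have $|\xi|\le2\eta$. Moreover,

$$
\frac{q_t(i\mid\alpha_h,\beta)}{q_t(i\mid\hat\alpha,b)}
=\frac{e^{\langle\xi,\zeta_{it}\rangle+\langle\beta-b,w_{it}\rangle}}
{\sum_lq_t(l\mid\hat\alpha,b)\,e^{\langle\xi,\zeta_{lt}\rangle+\langle\beta-b,w_{lt}\rangle}}.\tag{8}
$$

At each vertex this ratio is $1+O(\eta)$. Since $\sum_i\psi_t(i)=0$, we get $f_t(b)=O(\eta)$ and $|\sum^*a_tf_t(b)|\le CL^5\sqrt n$.

The martingale part of the stopped score has increments bounded by $C|a_t|$. By (7) and the Azuma–Hoeffding inequality, it is at most $CL^2\sqrt n$ except with probability $Ce^{-L^2}$. Stopping and clipping therefore change the score only with probability $Cne^{-cL^2}$. The stopped and clipped scores are both bounded by $CnL^6$, so

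$$
\Big|\mathbb E\Psi_h(b)-\mathbb E\sum\nolimits^*a_tf_t(b)\Big|\le n^{-r/2}.\tag{9}
$$

**Step 4: bias.** Take $b=\beta$ in (8). The vectors $\zeta_{it}$ have mean zero under $q_t(\cdot\mid\hat\alpha,b_0)$, and this law is within $O(\eta)$ of $q_t(\cdot\mid\hat\alpha,\beta)$. The denominator is therefore $1+O(\eta^2)$.

Expand the numerator. By (3), all terms of degree below $r$ cancel. Hence

$$
f_t(\beta)=\langle\phi_t,\Xi\rangle+O(\eta^{r+2}),\qquad
\Xi=\sqrt{2(K+1)}\Big(\frac{\xi^{\otimes r}}{r!},\frac{\xi^{\otimes(r+1)}}{(r+1)!}\Big).
$$

Within an epoch, $\sum a_t\langle\phi_t,\Xi\rangle=M\Xi$, whose norm is at most $CL^4\eta^r$. Summing over epochs,

$$
\Big|\sum\nolimits^*a_tf_t(\beta)\Big|\le CL^5\eta^r+CnL\eta^{r+2}\le CL^{4r+9}n^{-r/2}.
$$

Replacing $\beta$ by $b^\circ$ changes each $f_t$ by at most $Cde^{-L}$. With (9), this proves (i).

**Step 5: signal.** Let $\omega_i=\langle b_j-b_0,w_{it}\rangle$, so $|\omega_i|\le L|b_j-b_0|\le C\eta$. Let $\bar\omega$ be its mean under $q_t(\cdot\mid\hat\alpha,b_0)$. Then

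$$
\frac{q_t(i\mid\hat\alpha,b_0)}{q_t(i\mid\hat\alpha,b_j)}=1-\omega_i+\bar\omega+O(\max_l\omega_l^2).
$$

Combining this with (8) and $\sum_i\psi_t(i)=0$ gives

$$
f_t(b_0)-f_t(b_j)=\langle v_t,B^\top(b_j-b_0)\rangle+O(\eta L|b_j-b_0|).
$$

By (7) and (9), the inequality in (ii) holds with $J_h=\mathbb E\sum^*a_tv_t^\top$.

It remains to bound the trace. The contrast, the projection $\Pi_t$ and the decision to retain $t$ are $\mathcal G_t$-measurable. Let $\Sigma_t=\operatorname{Cov}(v_t\mid\mathcal G_t)$. Assumption 3 gives $\|\Sigma_t\|\le KC_0$. Also $\sum_{i\ge1}\psi_t(i)^2\ge1/(K+1)$, because $\psi_t$ is a unit vector with sum zero. Since $I-\Pi_t$ has rank at most $m$,

$$
\mathbb E\big[|\Pi_tv_t|^2\mid\mathcal G_t\big]\ge\operatorname{tr}(\Pi_t\Sigma_t)\ge\frac1{K+1}\sum_{l=1}^k\lambda_t(Be_l)-mKC_0.
$$

Sum over $t$. Skipped customers cost at most $Cn/L$, since $\lambda_t\le C_0$. Stopping costs at most $n/L$, by Cauchy–Schwarz and Step 2. Lemma 2 and the choice of $k$ now give

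$$
\operatorname{tr}J_h\ge n\Big(\frac{k\sigma^2}{K+1}-mKC_0-\frac CL\Big)\ge n.\qquad∎
$$

**Lemma 4 (Using a list).** If $\mathcal N\subset\Theta$ contains a point within $\epsilon$ of $\nu^{(0)}$, the rule of Section 3.3 has regret at most $C(\sqrt{T\Lambda}\log(2T)+\epsilon T)$.

*Proof.* We may assume $0<\epsilon<1$. Let $E_\ell(X)$ be the largest revenue error of $\hat\nu_\ell$ on $\mathcal A_\ell(X)$.

A product's utility error is affine in its price, so its magnitude is largest at the lowest or highest active price. Each of these at most $2N$ product–price pairs is played with probability at least $1/(2N)$. Revenue is Lipschitz in utilities. Thus (6) and Lemma 1, conditioning only on the past and taking $\delta=1/T$, give for each completed phase

$$
\mathbb EE_\ell(X)^2\le C(\Lambda/T_\ell+\epsilon^2).
$$

The best active offer survives phase $\ell$ if $2E_\ell\le2^{-\ell}$. Otherwise the best active revenue falls by at most $2E_\ell\le2^{\ell+2}E_\ell^2$. Every offer in $\mathcal A_{j+1}(X)$ is within $2^{-j}+2E_j\le2^{1-j}+2^jE_j^2$ of the best in $\mathcal A_j(X)$. The price grid costs $C/T$ per period.

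The active sets are nested. For any $j\le\ell$, the expected regret per period in phase $\ell+1$ is therefore at most

$$
C\big(2^{-j}+j\sqrt{\Lambda/T}+2^j\epsilon^2\big).
$$

Take $j=\min\{\ell,\lceil\log_2(1/\epsilon)\rceil\}$ and sum over the $O(\log(2T))$ phases. The first phase costs $C\sqrt{T\Lambda}$. ∎

### 5.2 Proofs of the Upper Bounds

**Proof of Theorem 1.**

*The pilot.* The independent matrices $W_h=\sum_t\operatorname{Cov}(w_{1t}\mid\mathcal G_t)$ satisfy $0\preceq W_h\preceq C_0nI$ and $\mathbb EW_h\succeq\sigma^2nI$. The matrix Chernoff inequality (Tropp, 2012) gives

$$
\Pr\Big\{\lambda_{\min}\Big(\sum_hW_h\Big)\le\sigma^2nH/2\Big\}\le2d\,e^{-\sigma^2H/(8C_0)}\le\frac1{3T}.
$$

Apply Lemma 1 to the concatenated logs, conditioning on $\mathcal G_t$ and earlier logs, with $\delta=1/(3T)$. The class has log-cardinality at most $C(d+H)L$ and contains a point with $D\le1$.

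For a candidate with shared part $b$, the first product's utility error is $\langle b-\beta,w_{1t}\rangle$ plus a $\mathcal G_t$-measurable term. By (6), $D\ge c(b-\beta)^\top(\sum_hW_h)(b-\beta)$. Consequently

$$
|\bar b-\beta|^2\le CL\,\frac{d+H}{nH}.
$$

This proves the theorem if $H\le d$. If $n<L^{14}$, the bound $|\bar b-\beta|\le3$ suffices. In the remaining case $|\bar b-\beta|\le\rho_0/2$. Then $b^\circ\in\mathcal C$, and all of $\mathcal C$ lies within $2\rho_0$ of $\beta$.

*The truth survives.* There are at most $e^{CdL}$ frames within $2\rho_0$ of $\beta$, and this family is deterministic. For each frame, the scores are independent across logs and bounded by $L^6\sqrt n$. Hoeffding's inequality gives, with probability at least $1-1/(3T)$,

$$
|\bar\Psi(b)-\mathbb E\bar\Psi(b)|\le CL^7\sqrt{nd/H}\le\Gamma/2
$$

for all these frames and their vertices. By Lemma 3(i), $b^\circ$ is not discarded.

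*No well-spread frame survives.* Let $\rho\ge\epsilon_*$. Suppose a frame in $\mathcal C$ has $|b_j-b_0|\le\rho$ for all $j$, and each difference is more than $\rho/8$ from the span of the earlier differences.

The square matrix with columns $B^\top(b_j-b_0)$ has absolute determinant at least $(\rho/8)^k$ and norm at most $\sqrt k\rho$. Its smallest singular value is therefore at least $c\rho$. The average $\bar J$ of the $J_h$ has trace at least $n$, so $\|\bar J\|\ge n/k$. Thus $|\bar JB^\top(b_j-b_0)|\ge cn\rho$ for some $j$. Lemma 3(ii), together with $n\ge L^{14}$ and $n\rho\ge L\Gamma$, gives

$$
|\bar\Psi(b_0)-\bar\Psi(b_j)|\ge cn\rho/2-3\Gamma>2\Gamma.
$$

At least one of these two vertices is discarded.

*Covering the survivors.* Fix a survivor $b_0$ and $\rho\ge\epsilon_*$. Greedily select survivors within $\rho$ of $b_0$, each more than $\rho/8$ from the affine span of $b_0$ and those already selected. By the preceding paragraph, fewer than $k$ can be selected. Hence all survivors in this ball lie within $\rho/8$ of an affine space of dimension below $k$.

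A $\rho/2$-separated subset of them projects to a $\rho/4$-separated subset of a radius-$\rho$ ball in that space. It has at most $9^k$ elements. So $9^k$ balls of radius $\rho/2$, centered at survivors, cover the survivors in the original ball.

Start at radius $2\rho_0$ and halve until the radius is below $\epsilon_*$. This takes $O(\log n)$ steps and gives a cover of size $n^C$. Every $\epsilon_*$-cover has a point within $\epsilon_*$ of $b^\circ$. ∎

**Proof of Theorem 2(a).** Modify Section 3.2 as follows. Use $k=1$, keep only the degree-$r$ block of $\phi_t$, and set $a_t=v_t-M\phi_t$. Replace $n^{-r/2}$ by $n^{(1-r)/2}$ in $\Gamma$. By (3), the retained block does not depend on the centering of $\zeta_{it}$, so it is $\mathcal G_t$-measurable.

Each update increases $\|M\|^2$ by at most $2a_tv_t-a_t^2\le v_t^2$. Before the first irregular customer, this gives

$$
\|M\|\le L\sqrt n,\qquad\sum\nolimits^*a_t^2\le2\sum\nolimits^*a_tv_t.
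$$

Cauchy–Schwarz yields (7), so Steps 1–3 of Lemma 3 are unchanged. Step 4 now bounds the bias by

$$
CL^2\sqrt n\,\eta^r+CnL\eta^{r+1}\le CL^{4r+5}n^{(1-r)/2}.
$$

In Step 5, use $\mathbb E[a_t^2\mid\mathcal G_t]\ge\operatorname{Var}(v_t\mid\mathcal G_t)\ge\lambda_t(B)/(K+1)$. Skipping and stopping again cost $O(n/L)$, because $|a_t|\le|v_t|+L\sqrt n$ up to and including the first irregular customer. Hence $J_h\ge\frac12\mathbb E\sum^*a_t^2\ge cn$.

The proof of Theorem 1 now shows that $b^\circ$ survives and that no two survivors are $\epsilon_*$ or more apart. Return any survivor. ∎

**Proof of Theorem 3.** If the policy uses a net of $\Theta$, then $\Lambda\le CdL$, and Lemma 4 gives $\tilde O(\sqrt{dT})=\tilde O(\mathcal R)$.

Otherwise $\Lambda\le CL$. By Theorem 1, with probability at least $1-1/T$, the class contains a point within $\tilde O(\sqrt{d/(nH)}+n^{-1-r/2})$ of $\nu^{(0)}$. Here moving to a nearest point of $\Theta$ at most doubles the error. Apply Lemma 4 conditionally on the logs. The failure event costs at most $\bar P$. ∎

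### 5.3 Proofs of the Lower Bounds

**Hard instances.** Write $x=(x^{(1)},z,g)$, where $z\in\mathbb R^s$ and $g\in\mathbb R^{d'}$ with $d'=d-s-1\ge d/2$. Take

$$
\gamma=(1/2,0,0),\qquad\theta=(0,\alpha,\vartheta),
$$

and let $\mathcal S_*$ be the coordinates of $\alpha$. In the target, $x^{(1)}=1$ and all other features are independent random signs.

For source offers, let $\mu$ be the law under which all the following variables are independent: $x_i^{(1)}$ is uniform on $[1/2,1]$, $p_i$ is uniform on $[0,\bar P]$, and $g_i$ is uniform on $\{\pm1\}^{d'}$.

Suppose their conditional density given $\mathcal G_t$ lies in $[1/4,4]$ relative to $\mu$. Then the tail condition in Assumption 3 holds. Let $u'$ be the part of $u$ multiplying $-pz$, and $u''$ the rest. The functions $1,x^{(1)},p,px^{(1)}$ are linearly independent, and terms involving $g$ are orthogonal to them under $\mu$. Hence

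$$
\lambda_t(u)\ge c\big(|u''|^2+\min_i\langle u',z_{it}\rangle^2\big).\tag{10}
$$

If the $z_{it}$ are obtained by uniformly rotating vectors of length at least $c$, the right side has mean at least $c|u|^2$. Assumption 3 thus holds whenever a constant expected fraction of offers have this form.

**Lemma 5 (From information to regret).** Let $N>K$. Suppose the target's $\theta$ is uniform on $\{\pm\epsilon/\sqrt j\}^j$ on $j$ fixed sign-feature coordinates and is zero elsewhere. Write $I$ for mutual information. There is $c_1>0$ such that, if $\epsilon\le c_1$ and

$$
I(\theta;\text{logs})+T\epsilon^2\le c_1j,
$$

then every policy has Bayes regret at least $cT\epsilon$.

*Proof.* Let $R_0$ be the optimal revenue at $\theta=0$. At this parameter, an offer earns at least $y$ exactly when $\sum_{i\in S}(p_i-y)e^{-p_i/2}\ge y$. So $R_0$ is attained by any $K$ products at a common price $p_0>R_0$. There, the derivative of revenue in each offered utility is the positive constant $q(i)(p_0-R_0)$.

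Put $\omega_i=\langle\theta,x_i\rangle$. The clairvoyant can drop the worst of the first $K+1$ products. By Khintchine's inequality, the remaining $\omega_i$ have expected sum

$$
-\mathbb E\min_{i\le K+1}\omega_i\ge\tfrac12\mathbb E|\omega_1-\omega_2|\ge c\epsilon.
$$

Its expected revenue is therefore at least $R_0+c\epsilon-C\epsilon^2$.

Let $\bar\theta_t$ be the seller's posterior mean before period $t$. Expand revenue around $\theta=0$ and condition on the history, context and action. Since the context is independent of the history, the seller earns at most $R_0+C(\mathbb E|\bar\theta_t|^2)^{1/2}+C\epsilon^2$.

Each target choice adds at most $C\epsilon^2$ information, as is seen by comparing its law with that at $\theta=0$. Pinsker's inequality and independence of the prior signs give

$$
\mathbb E|\bar\theta_t|^2\le\frac{2\epsilon^2}{j}\big(I(\theta;\text{logs})+CT\epsilon^2\big)\le Cc_1\epsilon^2.
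$$

Take $c_1$ small and sum over periods. ∎

**Lemma 6 (Hiding all directions at once).** Let $0<\delta\le1/8$ and $\epsilon\le c\delta L^{-r-1}n^{-1-r/2}$. For each $\vartheta$ of norm $\epsilon$, there is a source with an initial *active phase* having these properties.

1. If the utility terms $\langle\vartheta,g_i\rangle$ are truncated to $[-L\epsilon,L\epsilon]$ during that phase, the law of its records and its length does not depend on $\vartheta$.
2. Under this law, the phase ends early with probability at most $\delta+Ce^{-cL^2}$.
3. Active offers have density in $[1/2,1]$ relative to $\mu$ combined with a uniform rotation of fixed nonzero $z$-vectors. The remaining probability is that of ending the phase.

*Proof.* **Interpolation.** Let $\mathcal W=\{y/r:y\in\mathbb Z_{\ge0}^s,\ |y|_1\le r\}$. Every function on $\mathcal W$ is the restriction of exactly one polynomial of degree at most $r$. Indeed, the basis $\prod_l\binom{y_l}{j_l}$, $|j|_1\le r$, has a triangular evaluation matrix with unit diagonal.

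By (1), we can choose distinct $y_0=0,y_1,\dots,y_K\in\mathcal W$. For each customer set $z_i=Qy_i$, where $Q$ is a fresh uniform orthogonal matrix. Let $\bar\mu$ be the resulting offer law. The market's type $\alpha$ is uniform on $\tau\mathcal W$, where $\tau=1/(L\sqrt n)$.

Take a unit vector $\psi\in\mathbb R^{K+1}$. Some polynomial $P$ of degree at most $r$, with bounded coefficients, has $P(z_i)=\psi_i$. Since $\sum_i\psi_iP(z_i)=1$, some moment $\sum_i\psi_iz_i^{\otimes j}$ with $j\le r$ has norm at least $c$.

The degree-$r$ Taylor polynomial of $y\mapsto\sum_i\psi_ie^{\tau\langle y,z_i\rangle}$ consequently has magnitude at least $c\tau^r$ somewhere on $\mathcal W$. The remainder is $O(\tau^{r+1})$. Thus the matrix $(e^{\langle\alpha,z_i\rangle})_{i,\alpha}$ has a right inverse of norm at most $C\tau^{-r}$. So does the matrix of choice probabilities, which differs from it by diagonal scalings bounded above and below.

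**Reference log.** Let $\vartheta=0$, and let $\pi$ be the posterior of the type given the records so far. The manager ends the phase if an entry of $\pi$ is below $1/(2|\mathcal W|)$. Otherwise the manager ends it with probability $\delta/n$, and with the remaining probability draws an offer from $\bar\mu$.

The posterior is a martingale with increments $O(\tau)$. By Azuma's inequality, the first kind of ending has probability at most $Ce^{-cL^2}$.

**Reproducing the reference log.** Write $q^\vartheta$ for choice probabilities with truncated utilities, and put $\kappa=\tau^{-r}L\epsilon$. The manager under $\vartheta$ tracks both the reference posterior $\pi$ and the posterior $\pi'$ under the model being constructed. The rule for ending the phase when $\pi$ has a small entry is unchanged. We maintain $|\pi'-\pi|\le C\kappa$, which holds initially.

For each offer $o$, the right inverse supplies a vector $\pi^o$ with $|\pi^o-\pi|\le C\kappa$ and

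$$
\sum_\alpha\pi^o(\alpha)q^\vartheta(i\mid\alpha,o)=\sum_\alpha\pi(\alpha)q^0(i\mid\alpha,o),\qquad i=0,\dots,K.\tag{11}
$$

Summing over $i$ shows that $\pi^o$ has total mass one. Its entries are positive because $\kappa$ is small. A manager of type $\alpha$ makes offer $o$ with density

$$
(1-\delta/n)\,\pi^o(\alpha)/\pi'(\alpha)
$$

relative to $\bar\mu$, and otherwise ends the phase. Our condition on $\epsilon$ gives $\kappa\le c\delta/n$, so this density lies in $[1/2,1]$.

Averaging over $\pi'$ shows that offers and endings have their reference law. After offer $o$, the posterior is $\pi^o$, so (11) gives the choice its reference law too.

The two Bayes updates after that choice have the same denominator, which is bounded below. Their numerators $\pi^oq^\vartheta$ and $\pi q^0$ differ by $O(\kappa)$. This bound does not involve the previous value of $\pi'$, so discrepancies do not accumulate and the induction closes. ∎

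**Proof of Theorem 4.** In every case below, $\epsilon\le c\sqrt{d/T}$. Since $T\ge d^2$, all parameters lie in the unit $\ell_1$ ball.

*(a)* We apply Lemma 5 three times.

First, put the unknown target coefficient on one $z$-coordinate. Let the sources have $\theta=0$ and draw offers from $\bar\mu$. Taking $j=1$ and $\epsilon=c/\sqrt T$ gives regret $c\sqrt T$.

Second, let all markets have $\alpha=0$ and share $\vartheta\in\{\pm\epsilon/\sqrt{d'}\}^{d'}$, again with offers from $\bar\mu$. The logs contain at most $CnH\epsilon^2$ information. This gives regret $cT\sqrt{d/(T+nH)}$.

Third, keep this prior on $\vartheta$ but use the sources of Lemma 6, with

$$
\epsilon=c\min\big\{\sqrt{d/T},\ \delta L^{-r-1}n^{-1-r/2}\big\}\tag{12}
$$

and $\delta=1/8$. After the active phase, use a fixed offer with $x=(1,0,0)$. With truncated utilities, the logs are independent of $\vartheta$, so Lemma 5 gives regret $cT\epsilon$.

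Now run the same managers with untruncated utilities. By Hoeffding's inequality and property 3, the two experiments can be coupled to differ with probability at most $2nHKe^{-L^2/2}$. For large $C_*$, this is negligible compared with $\epsilon$, so the regret bound persists. Properties 2 and 3 and inequality (10) verify Assumption 3.

The largest of the three lower bounds is $\tilde\Omega(\mathcal R)$.

*(b)* Use (12) with $\delta=\Upsilon^{-1/3}/8$. After the active phase, set $z=0$ and keep drawing all other variables from $\mu$. Only these later choices carry information in the truncated model, so

$$
I(\vartheta;\text{logs})\le CnH(\delta+e^{-cL^2})\epsilon^2\le c_1d'/2.
$$

The last step uses $H\delta^3\le dn^{r+1}$ and a small constant in (12). Apply Lemma 5 and remove the truncation as before. Finally,

$$
\Upsilon^{-1/3}n^{-1-r/2}=\Upsilon^{1/6}\sqrt{d/(nH)}.\qquad∎
$$

**Proof of Theorem 2(b).** Put $\tau=c_2/\sqrt n$ for a small constant $c_2$. We compare $\vartheta=0$ with $\vartheta=\tau^2e_1$.

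Each market draws one uniform orthogonal matrix $Q$, which we reveal to the seller. Its possible types are $0,\tau Qe_1,\dots,\tau Qe_{K+1}$, indexed by $0,\dots,K+1$. Put $\varsigma=1/(K+2)$. In the first model, the type is uniform. In the second, move mass $\varsigma/2$ from type $K+1$ to type $0$.

Let $\pi,\pi'$ be the two posteriors. The log remains active while every entry of each posterior is within $\varsigma/20$ of its initial value. Afterwards it uses a fixed offer with $x=(1,0,0)$. An active offer has

$$
z_i=\tfrac12Q(e_i+\chi_ie_{K+1}),
$$

where $\chi\in[-1,1]^K$ will be chosen from the history. Let $o$ denote its remaining variables.

For each $o$ and $\chi$, form $\pi^o$ from $\pi'$ by moving signed mass $\Delta_i$ from type $0$ to type $i$, for $i\le K$. Choose $\Delta$ so that the second model's choice law under $\pi^o$ equals the first model's under $\pi$. These are $K$ linear equations.

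Purchase probabilities have bounded second derivatives in utilities, and their Jacobian has a bounded inverse. Expand both sides at $\alpha=0$, $\vartheta=0$, and multiply by $2/\tau$ times that inverse. The coefficient matrix becomes $I+O(\tau)$. The solution is unique, continuous in $\chi$, and satisfies

$$
\Delta_i(o,\chi)=\pi_i-\pi_i'+\chi_i(\pi_{K+1}-\pi_{K+1}')+O(\tau).\tag{13}
$$

While the log is active, $|\pi_i-\pi_i'|\le\varsigma/10$ for $1\le i\le K$, and $\pi_{K+1}-\pi_{K+1}'\ge2\varsigma/5$. Thus $\int\Delta_i\,d\mu$ is positive on the face $\chi_i=1$ and negative on the face $\chi_i=-1$.

The Poincaré–Miranda theorem states that a continuous map on a cube with these signs has a zero. Choose such a $\chi$ in both models. The leading term of (13) does not depend on $o$, so at this zero $\Delta(o,\chi)=O(\tau)$ for every $o$.

In the first model, draw $o$ from $\mu$. In the second, type $j$ uses density $\pi_j^o/\pi_j'=1+O(\tau)$. This integrates to one by the choice of $\chi$. Marginally $o$ again has law $\mu$, and the posterior after observing it is $\pi^o$. The choice laws agree by construction. By induction, the entire logs have the same law.

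Under this law, both posteriors are martingales with increments $O(\tau)$. Doob's inequality bounds the probability of leaving the active phase by $Cn\tau^2\le1/2$. The sequence of vectors $\chi$ and the phase length are independent of $Q$, so (10) verifies Assumption 3. The shared coefficients differ by $\tau^2=c_2^2/n$. ∎

## 6 Conclusion and Future Directions

When source markets follow unknown policies, about $dn^{r+1}$ of them can be pooled at full value. The exponent reflects how far comparisons within one assortment can cancel local preferences. For $s>K$, passing a short list to the target achieves an accuracy that no single source estimate can reach.

Several questions remain. Our constants and logarithmic powers depend on $s$ and $K$, and the screening step takes time exponential in $d$, so the results are information-theoretic. The exact point-estimation floor for $s\le K$ is open. So is the exact rate beyond the threshold when randomization never stops, where Theorem 4(b) gives only a lower bound. Finally, the hard managers are worst-case constructions, and partial knowledge of the source policies may allow more markets to be pooled.
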